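\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Self-regularization at every stationary point of a mixture likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that self-regularization holds at every stationary point of a mixture likelihood, not only at the nonparametric maximum likelihood estimator (NPMLE). Consider a regular family whose log-density is a polynomial in the observation, such as Gaussians with unknown means and nondegenerate covariances, or linear regressions. For $n$ independent light-tailed observations with bounded densities, with high probability every stationary point has $(\log n)^{O(1)}$ distinct components. This holds however many components are fitted, and whether or not the model is correct. For continuous $d$-dimensional natural exponential families, including Gaussian location mixtures with unconstrained means, we obtain the optimal order $(\log n)^d$. As consequences, overfitted EM collapses to a small model from every initialization, and polylogarithmically many components make all superlevel sets of the likelihood connected.

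The general proof shows that a stationary point with many atoms would react to the data exponentially fast in many directions, which a quantitative Sard theorem makes unlikely. The optimal bound comes from comparing the number of candidate solutions with a small-ball probability through a Gram determinant.
\end{abstract}

\tableofcontents

\section{Introduction}

Likelihood methods fit a mixture to observations $X_1,\dots,X_n$ by searching for a mixing distribution $G$ with a large value of
\[
\ell_n(G)=\sum_{i=1}^n\log p_G(X_i),\qquad p_G=\int p_\theta\,dG(\theta).
\]
The search is usually carried out in one of two ways.
\begin{enumerate}
\item \emph{Convex optimization.} Maximizing over all $G$ gives the NPMLE \cite{KW,Lin}.
\item \emph{Local search.} One fixes a number $k$ of components and updates their weights and parameters by the EM algorithm \cite{DLR} or a gradient method. This problem is nonconvex, and the output is only a stationary point.
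\end{enumerate}

Polyanskiy and Wu \cite{PW} discovered that the first approach needs no penalty to keep the model small. For univariate Gaussian location mixtures with a subgaussian prior, the NPMLE has $O(\log n)$ atoms with high probability. They called this \emph{self-regularization}. Han, Shen and Wu \cite{HSW} proved the bound $O((\log n/\log\log n)^d)$ in dimension $d$ when the means are constrained to a fixed cube. They left open the unconstrained problem and the case of other exponential families.

Their proof needs the fitted density to be close to the truth. Local search offers no such guarantee, yet it is the usual way to fit richer models, such as Gaussians with unknown covariances. We show that self-regularization requires neither global optimality nor a correct model. Our contributions are the following.
\begin{enumerate}
\item \emph{General families.} In every regular family with polynomial log-density, all stationary points have $(\log n)^{O(1)}$ atoms.
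\item \emph{Optimal order.} In natural exponential families, all stationary points have $O((\log n)^d)$ atoms, and there are at most $\exp(O((\log n)^{d+1}))$ of them, counting all orders $k$ together.
\item \emph{Algorithms and landscape.} The size of the model returned by EM is bounded independently of $k$ and of the initialization. Once $k$ exceeds this bound, the likelihood has no spurious valleys.
\end{enumerate}
Applied to the global maximizer, these results answer the two self-regularization questions of \cite{HSW} for continuous data.

\subsection{Model and main theorems}

The observations lie in $\R^q$ and the parameters in $\R^d$, with $d$ and $q$ fixed. We consider families of the form
\[
p_\theta(x)=p_0(x)e_\theta(x),\qquad e_\theta(x)=\exp P(\theta,x),
\]
and write $r_G=\int e_\theta\,dG$. The \emph{KKT function} of $G$ is
\[
F_G(\theta)=\frac1n\sum_{i=1}^n\frac{e_\theta(X_i)}{r_G(X_i)}-1 .
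\]

Constraints are described by a box $\Theta$, that is, a product of closed intervals. The choice $\Theta=\R^d$ means that there are none. A coordinate of $\theta\in\Theta$ is \emph{free} if it is not an endpoint of its interval. We call $G$ \emph{stationary} if, for every $\theta\in\supp G$,
\begin{equation}\label{eq:stationary}
F_G(\theta)=0\quad\text{and}\quad \partial_aF_G(\theta)=0\ \text{ for every free coordinate $a$ of $\theta$}.
\end{equation}
We assume neither that the support is finite nor that $F_G\le0$. The NPMLE and all local maximizers of all $k$-component likelihoods are stationary (Lemma~\ref{lem:kkt}).

Fix a constant $A\ge2$, put $B_n=(\log n)^A$, and let $K\subset\Theta\cap[-B_n,B_n]^d$ be compact. The family needs to be defined only near $K$. We make two assumptions on it.
\begin{itemize}
\item[(P1)] $P(\theta,\cdot)$ is a real polynomial of degree at most $A$. Its coefficients extend holomorphically to $\{z\in\C^d:\dist(z,K)<1/B_n\}$, are real at real points, and are bounded there by $B_n$.
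\item[(P2)] For $\theta\in K$ and $z\in\C^d$ with $|z-\theta|<1/B_n$,
\[
\max_{x\in[-1,1]^q}|\nabla_xP(z,x)-\nabla_xP(\theta,x)|\ge|z-\theta|/B_n .
\]
\end{itemize}

\begin{theorem}[Self-regularization of all stationary points]\label{thm:general}
Assume (P1) and (P2), and let $X_1,\dots,X_n$ be independent with Lebesgue densities bounded by $B_n$. There are constants $C,n_0$, depending only on $d,q,A$, such that the following holds for $n\ge n_0$. With probability at least $1-n^{-A}-\Prob(\max_i|X_i|_\infty>B_n)$, every stationary $G$ supported on $K$ satisfies
\[
|\supp G|\le(\log n)^C .
\]
\end{theorem}

For a fixed family with analytic coefficients and a fixed $K$, condition (P1) holds for large $n$. So does (P2), provided that $v\cdot\nabla_\theta P(\theta,\cdot)$ is nonconstant for all $\theta\in K$ and $v\ne0$. This is the case when the Fisher information is nonsingular. Examples include:
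\begin{itemize}
\item Gaussians with unknown mean and covariance;
\item linear regressions with unknown coefficients and variance, where $x$ consists of the covariates and the response;
\item heteroscedastic normal means \cite{SGS}, where $x$ includes the observed, continuously distributed precisions.
\end{itemize}

When $P$ is linear in $x$, we determine the exponent.

\begin{theorem}[Optimal order]\label{thm:sharp}
Let $q=d$, $P(\theta,x)=\theta\cdot x-\psi(\theta)$ and $\Theta=K=[-M,M]^d$. Suppose that $\psi$ is holomorphic and bounded by $A\log n$ within distance $M/A$ of $K$. Let $R>0$ be such that $\kappa:=MR\in[1,A\log n]$. Let the $X_i$ be iid, and suppose that the density of $X_1/R$ is at most $n^A$ everywhere and at least $n^{-1/2}$ on a cube $\B\subset[-1,1]^d$ of side $1/A$. Put
\[
k_n=\left(\frac{\log n}{\log(2+\kappa^{-1}\log n)}\right)^d .
\]
There are $C,n_0$, depending only on $d,A$, such that the following holds for $n\ge n_0$. With probability at least $1-n^{-A}-\Prob(\max_i|X_i|_\infty>R)$, every stationary $G$ has at most $Ck_n$ atoms, and there are at most $n^{Ck_n}$ stationary distributions.
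\end{theorem}

\begin{corollary}[Gaussian mixtures]\label{cor:gauss}
Let the $X_i$ be iid from a fixed law. Each statement below holds with probability at least $1-1/n$ for large $n$, with $C$ independent of $n$.
\begin{enumerate}
\item[(a)] Let $p_\theta=N(\theta,I_d)$, and let the data have density $p_{G_\star}$ with $G_\star$ subgaussian. Every stationary distribution on $\R^d$ has at most $C(\log n)^d$ atoms. If $\Theta$ is a fixed cube $[-M,M]^d$, the bound is $C(\log n/\log\log n)^d$.
\item[(b)] Let $p_\theta=N(m,\Sigma)$ with $m$ and $\Sigma$ both free, and let the data have a bounded density and subexponential tails. Every stationary distribution whose components satisfy $\Sigma\succeq(\log n)^{-A}I$ has at most $(\log n)^C$ atoms.
\end{enumerate}
\end{corollary}

Both orders in (a) are attained by the NPMLE. See \cite[Section~1.1]{HSW} for the cube and Appendix~\ref{app:lower} for $\R^d$. The second bound extends the self-regularization theorem of \cite{HSW} to all stationary points, and makes its failure probability polynomially small.

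\begin{corollary}[EM and the likelihood landscape]\label{cor:em}
On the events above, the following statements hold.
\begin{enumerate}
\item[(a)] In the unconstrained setting of Corollary~\ref{cor:gauss}(a), run EM with any number of components and any initialization. The fitted mixing distributions converge to one with at most $C(\log n)^d$ atoms. In the setting of Corollary~\ref{cor:gauss}(b), if the covariances stay above $(\log n)^{-A}I$, every limit point has at most $(\log n)^C$ atoms.
\item[(b)] Let $\Theta=K$ be a compact box, and let $k_*$ be the bound on the number of atoms in either theorem. For $k>k_*$, every nonempty superlevel set
\[
\Big\{(w_j,\theta_j)_{j\le k}:\ \ell_n\Big(\sum_jw_j\delta_{\theta_j}\Big)>c\Big\}
\]
is path connected and contains an NPMLE. The same holds in the unconstrained setting of Corollary~\ref{cor:gauss}(a) for $k>C(\log n)^d$.
\end{enumerate}
\end{corollary}

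Corollary~\ref{cor:gauss}(a) also bounds the support of the limit of Wasserstein--Fisher--Rao descent with a small step size. That limit exists and is stationary for every initial measure \cite[Theorem~2.1]{WFR}.

\subsection{Prior and related work}

The argument of \cite{PW} bounds the number of critical points of $F_G$ deterministically. In one dimension it therefore covers all stationary points as well. No bound in terms of the range of the data is possible for $d\ge2$, where bounded data sets can force arbitrarily many atoms \cite[Proposition~4.2]{PS}. For Gaussian location kernels, the critical set of $F_G$ is always finite \cite{WangF,AR,Oku}, and the NPMLE is almost surely unique \cite{WangU}. These results give no polylogarithmic bound.

The closest work is \cite{HSW}, from which we take two ideas. The first is that the fit cannot cancel the fine fluctuations of the sample. The second is to count critical points in the complex domain with the theorems of Rouch\'e and B\'ezout, following \cite{BPPSS}. We cannot use their expansion around the true density, so our probabilistic arguments are different.

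Jiang \cite{Jiang} proved polylogarithmic sparsity for a randomly reweighted NPMLE. That proof also relates support size to sensitivity through an area formula, but it uses convexity and the added random weights. Our sensitivity bound is a form of Yomdin's quantitative Sard theorem \cite{Yom}, with explicit dependence on the number of variables.

On the nonconvex side, Gaussian mixture likelihoods can have bad local maxima \cite{Jin}, and the number of critical points is unbounded over samples even for two univariate components \cite{ADS}. Structural and convergence results are available for separated mixtures \cite{CSXZ,ZXFD} and for the univariate population likelihood \cite{EM1}. The use of a spare component to leave a valley, in the proof of Corollary~\ref{cor:em}(b), is familiar from neural networks \cite{VBB}.

\paragraph{Notations}
We write $|\cdot|$ for the Euclidean norm, $s_1\ge s_2\ge\cdots$ for singular values, and $\E_nf=n^{-1}\sum_if(X_i)$. Let $X=(X_1,\dots,X_n)$, $\X=[-1,1]^q$ and $\D_\rho=\{x\in\C^q:|x|_\infty\le\rho\}$. For an entire function $u=\sum_\beta u_\beta x^\beta$, put
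\[
\|u\|^2=\sum_\beta4^{|\beta|}|u_\beta|^2 .
\]
This is the mean square of $u$ on the torus $|x_1|=\dots=|x_q|=2$, and $\|u\|$ controls the $C^2(\D_1)$ norm. Distances and Gram matrices of functions refer to this Hilbert norm. If $u_m$ is the Taylor polynomial of degree $m$ and $\rho\ge2\rho'$, Cauchy's estimate gives
\begin{equation}\label{eq:taylor}
\sup_{\D_{\rho'}}|u-u_m|\le(\rho'/\rho)^m\sup_{\D_\rho}|u|.
\end{equation}
Constants $C,c>0$ depend only on $d,q,A$ and may change from line to line. Throughout, $n$ is large.

\paragraph{Organization of the paper}
Section~\ref{sec:kkt} collects facts about stationarity, Section~\ref{sec:outline} outlines the proofs, and Section~\ref{sec:discussion} discusses their scope. Sections~\ref{sec:lower} and~\ref{sec:upper} treat general families, and Section~\ref{sec:volume} treats natural exponential families. Section~\ref{sec:proofs} completes the proofs. Auxiliary results are proved in Appendix~\ref{app:aux}.

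\section{KKT function and stationarity}\label{sec:kkt}

The following facts are classical \cite{Lin,DLR}.

\begin{lemma}\label{lem:kkt}
\begin{enumerate}
\item[(a)] A distribution $G$ maximizes $\ell_n$ over all distributions on a compact box $\Theta$ if and only if $F_G\le0$ on $\Theta$. Such a $G$ is stationary, and so is every local maximizer of a $k$-component likelihood.
\item[(b)] In the unconstrained Gaussian models, $\nabla F_G(\theta)=0$ if and only if the mean of $p_\theta$, and its covariance when free, equal those of the sample with weights proportional to $p_\theta(X_i)/p_G(X_i)$.
\item[(c)] In these models, if the covariances stay bounded below, every limit point of EM is stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of the concave function $\ell_n$ in the direction $\delta_\theta-G$ is $nF_G(\theta)$, and $\int F_G\,dG=0$. This gives the characterization in (a), and shows that $F_G$ attains its maximum $0$ on the support of a maximizer. For $G=\sum_jw_j\delta_{\theta_j}$ we have
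\[
\partial_{w_j}\ell_n=n(1+F_G(\theta_j)),\qquad \nabla_{\theta_j}\ell_n=nw_j\nabla F_G(\theta_j).
\]
The first-order conditions and $\int F_G\,dG=0$ now give \eqref{eq:stationary}. Part (b) follows by differentiating the Gaussian density.

An EM step sets $w_j^+=w_j(1+F_G(\theta_j))$ and chooses $\theta_j^+$ to match the moments in (b). It raises $\ell_n/n$ by at least
\begin{equation}\label{eq:gain}
\mathrm{KL}(w^+\|w)+\sum_jw_j^+\,\mathrm{KL}(p_{\theta_j^+}\|p_{\theta_j}).
\end{equation}
The iterates stay in a compact set, so \eqref{eq:gain} tends to zero. At a limit point, every component of positive weight therefore has $w_j^+=w_j$ and $\theta_j^+=\theta_j$.
\end{proof}

\subsection{Heuristics from counting equations}

An interior stationary point with $k$ atoms solves about $(d+1)k$ equations in as many unknowns, so an exact count does not restrict $k$. The weights, however, enter the equations only through the function $r_G$. At resolution $n^{-C}$, such functions fill a space of polylogarithmic dimension $m$. In effect there are only $dk+m$ unknowns, and for $k\gg m$ a random sample should admit no solution.

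This count ignores three difficulties. Atoms can be arbitrarily close. The tails of the sample are too sparse for empirical and population norms to be comparable. Finally, the equations can be nearly dependent for structural reasons, such as the heat equation for Gaussians with unknown covariance.

\section{Proof outline}\label{sec:outline}

The probabilistic tool for Theorem~\ref{thm:general} says that the solutions of a system of polynomial inequalities cannot all be very sensitive to the data. It is proved in Appendix~\ref{app:sard}.

\begin{proposition}\label{prop:sard}
Let the $X_i$ be independent with densities at most $L$, where $L\ge1$. Let $\mathsf Q_1,\dots,\mathsf Q_m$ and $\mathsf R_1,\dots,\mathsf R_b$ be real polynomials in $(g,X)\in\R^a\times\R^{nq}$ with $\sum_i\deg\mathsf Q_i\le D$ and $\deg\mathsf R_i\le D$. Put
\[
U_X=\{g:\mathsf Q_i(g,X)>0\text{ for all }i\},\qquad \phi=(\mathsf R_1,\dots,\mathsf R_b)/\mathsf Q_1 .
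\]
Assume that for each $X\in\X^n$ the set $U_X$ is bounded and $|\phi|_\infty\le1$ on it. Given $1\le\nu\le\min(b,nq)$ and $\Lambda>0$, call $X\in\X^n$ \emph{unstable} if $U_X\neq\emptyset$ and
\[
s_\nu(\partial_g\phi\,J+\partial_X\phi)\ge\Lambda\quad\text{for all }g\in U_X\text{ and all }J\in\R^{a\times nq}.
\]
Then $\Prob(X\text{ is unstable})\le(2^{q+1}qnbL/\Lambda)^\nu D^{a+\nu}$.
\end{proposition}

Given a stationary $G$, let $Z$ be the set of complex parameters at which \eqref{eq:stationary} nearly holds. Let $h(t)$ be the dimension of $\{e_z:z\in Z\}$ at resolution $e^{-t}$. We prove two incompatible statements.
\begin{enumerate}
\item[(i)] \emph{Many atoms force growth.} If $G$ has too many atoms, then $Z$ contains a path, and $h(t)$ grows like a power of $t$ (Section~\ref{sec:lower}).
\item[(ii)] \emph{Growth is unlikely.} At a scale where $h$ grows, a change in the data perturbs about $h(t)$ equations. A change in the fit has an exponentially small effect on most of them, so the fit would have to move exponentially fast. Proposition~\ref{prop:sard} excludes this (Section~\ref{sec:upper}).
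\end{enumerate}
Step (ii) differentiates only the equations $F_G(z)=0$. The equations $\nabla F_G(z)=0$ serve to remove the effect of moving $z$. This is why near dependence among the gradient equations does no harm.

For Theorem~\ref{thm:sharp} we use all the equations. Select $h$ atoms that represent $G$ to a very small accuracy $\eta$. Let $p$ be their number of free coordinates, and let $v$ be the volume spanned by their functions $e_\theta$. Up to factors $n^{O(h)}$, there are $\eta^{-p}$ choices of locations and $v\eta^{1-h}$ choices of weights. Each choice solves the equations with probability at most $\eta^{p+h-1}v^{-1/2}$. The product is $v^{1/2}$, and $v$ decays like $\exp(-h^{1+1/d})$. This beats $n^{O(h)}$ when $h\gg(\log n)^d$.

\section{Discussion}\label{sec:discussion}

\paragraph{Sparsity and optimality.}
Our bounds apply equally to good and bad stationary points. The merging of components during an EM run is therefore not by itself evidence of a good fit. Likewise, Corollary~\ref{cor:em}(b) does not say that EM finds the NPMLE, since local maxima can occur on flat pieces of the landscape. It says that one can always leave them without lowering the likelihood, by relocating a redundant component.

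\paragraph{Further questions.}
\begin{itemize}
\item We have not optimized the exponent in Theorem~\ref{thm:general}. What is its true value for Gaussians with unknown covariances?
\item Our proofs perturb the observations continuously and use the equations that come from free weights. They do not cover discrete families, such as Poisson mixtures, or mixtures with fixed weights.
\item Does the $O_\Prob(1)$ bound of \cite{HSW} for finitely supported priors extend to all stationary points on a fixed cube?
\end{itemize}

\section{Lower bound for the dimension of the contact set}\label{sec:lower}

In this section and the next we assume the hypotheses of Theorem~\ref{thm:general}. We divide the observations by $B_n$ and work on the event $X\in\X^n$. Then (P1), (P2) and the density bound hold with $B_n$ replaced by a fixed power $L\ge\log n$ of $\log n$. In particular,
\begin{equation}\label{eq:growth}
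\sup_{\D_\rho}|e_z|^{\pm1}\le\exp(CL\rho^A)\qquad\text{for }\rho\ge1,\ \dist(z,K)<1/L .
\end{equation}

Put $\varrho=1/(100L)$, and let $T\ge L^2$ be an integer bounded by a fixed power of $L$. For a face $\Phi$ of $\Theta$, including $\Theta$ itself, let $\Phi_\C$ be its complex affine hull and $\nabla_\Phi$ the gradient along it. The \emph{contact set} of a stationary $G$ is
\[
Z=\bigcup_\Phi\big\{z\in\Phi_\C:\ \dist(z,K)\le2\varrho,\ \ |F_G(z)|+|\nabla_\Phi F_G(z)|\le e^{-T}\big\}.
\]
It is compact and contains $\supp G$. Let $h(t)$ be the least dimension of a complex linear space that is within distance $e^{-t}$ of every $e_z$ with $z\in Z$.

\begin{lemma}\label{lem:path}
If $|\supp G|>T^{3d}$, then $Z$ contains a path from a point $\theta_0\in K$ to a point whose distance from $\theta_0$ lies in $[\varrho,3\varrho]$.
\end{lemma}

\begin{proof}
Cover $K$ by $CL^{2d}$ sets of diameter $\varrho$. By the pigeonhole principle, $T^d+1$ support points lie in one such set and in the relative interior of one face $\Phi$. Let $\theta_*$ be one of them. Parametrize $\Phi_\C$ by $z=\theta_*+\varrho y$, and put $f(y)=F_G(z)$. Then $|f|\le e^{CL}$ for $|y|\le50$. Its Taylor polynomial $\pi$ of degree $T$ therefore satisfies $|\nabla f-\nabla\pi|<\varepsilon:=e^{-2T}$ for $|y|\le2$.

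Let $W$ be the union of those components of $\{|y|<2,\ |\nabla\pi|<2\varepsilon\}$ that contain a chosen support point. Suppose that $\overline W$ misses the sphere $|y|=2$. Then $|\nabla f-\nabla\pi|<|\nabla\pi|$ on $\partial W$. By the multivariate Rouch\'e theorem, $\nabla f$ and $\nabla\pi$ have the same finite number of zeros in $W$, counted with multiplicity. B\'ezout's theorem bounds this number by $T^d$, a contradiction.

Hence a connected subset of $\{|y|\le2,\ |\nabla\pi|\le2\varepsilon\}$ joins a chosen support point to the sphere. It lifts to a connected subset of the real algebraic set
\[
\{(y,a,b):\ |y|^2+a^2=4,\ \ |\nabla\pi(y)|^2/(2\varepsilon)^2+b^2=1\},
\]
where $a,b\in\R$. This is the zero set of one polynomial of degree at most $4T$.

We use a theorem of D'Acunto and Kurdyka \cite{DK}: if a connected component of the zero set of a degree-$D$ polynomial in $\R^N$ lies in a ball of radius $r$, its geodesic diameter is at most $C_NrD^{N-1}$. After projection, this gives a path of length at most $CT^{2d+1}$ from the support point to the sphere, along which $|\nabla f|\le3\varepsilon$. Since $f$ vanishes at the start, $|f|\le CT^{2d+1}\varepsilon$ along the path. Thus the path lies in $Z$.
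\end{proof}

\begin{lemma}\label{lem:rank}
There is $\gamma\in(0,1/2)$, depending only on $d,q,A$, with the following property. If $Z$ contains a path as in Lemma~\ref{lem:path}, then $h(t)\ge t^{2\gamma}$ for all $t\ge L^{1/\gamma}$.
\end{lemma}

\begin{proof}
Fix an integer $N\ge L$, and put $\rho=N^8$ and $Q_z=P(z,\cdot)-P(\theta_0,\cdot)$. Let $H$ be the maximum of $|\partial_aQ_z(x)|$ over $z$ on the path, $a\le q$ and $x\in\D_\rho$. Suppose it is attained at $(z_*,a,x_*)$. By (P2), $H\ge cL^{-2}$.

Move the $a$th coordinate of $x_*$ by $y/H$. Along this line,
\[
Q_z=Q_z(x_*)+\lambda(z)y+R_z(y),\qquad \lambda(\theta_0)=0,\quad|\lambda(z_*)|=1 .
\]
Bernstein's inequality gives $|\partial_a^{i+1}Q_z(x_*)|\le H(A/\rho)^i$. Hence $|R_z(y)|\le C|y|^2/(\rho H)\le1/(4N)$ for $|y|\le2N^2$.

By continuity, choose $z_1,\dots,z_N$ on the path such that $\lambda_l=\lambda(z_l)$ has modulus $l/N$. The $\lambda_l$ are $1/N$-separated. Write $e^{R_{z_l}(y)}=1+\sum_{m\ge1}g_{lm}y^m$. Cauchy's estimate gives $|g_{lm}|\le(2N)^{-1}(2N^2)^{-m}$. With $\omega_j(\lambda)=\prod_{i\ne j}(\lambda-\lambda_i)$, define
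\[
\mathsf M_{jl}=\frac{\omega_j(\partial_y)\,e^{\lambda_ly+R_{z_l}(y)}\big|_{y=0}}{\omega_l(\lambda_l)}
=\mathbf 1\{j=l\}+\sum_{m\ge1}\frac{\omega_j^{(m)}(\lambda_l)}{\omega_l(\lambda_l)}\,g_{lm}.
\]
The number $\omega_j^{(m)}(\lambda_l)$ is a sum of at most $N^m$ products. Each nonzero product consists of all but $m$ of the factors of $\omega_l(\lambda_l)$. So the ratio in the sum has modulus at most $N^{2m}$. Every entry of $\mathsf M-I$ is therefore at most $1/(2N)$ in modulus, and $s_N(\mathsf M)\ge1/2$.

Let $u=\sum_lb_le_{z_l}$. Applying the operators $\omega_j(\partial_y)$ to $u/e_{\theta_0}$ at $y=0$ gives the vector $\mathsf Mb'$, where $b'_l=b_l\,\omega_l(\lambda_l)e^{Q_{z_l}(x_*)}$. Now use $|\omega_l(\lambda_l)|\ge N^{-N}$, the bound \eqref{eq:growth}, and Cauchy's estimate on $|y|\le1$. We obtain $|b|\le e^{N^C}\sup_{\D_{2\rho}}|u|$. By the three-circles theorem,
\[
\Big(\sup_{\D_{2\rho}}|u|\Big)^2\le\sup_{\D_1}|u|\cdot\sup_{\D_{4\rho^2}}|u|\le e^{N^C}\|u\|\,|b| .
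\]
Thus $|b|\le e^{N^C}\|u\|$.

If $h(t)<N$, some unit vector $b$ has $\|u\|\le\sqrt Ne^{-t}$. It follows that $h(N^{C_1})\ge N$ for a constant $C_1\ge1$ and all $N\ge L$. Take $\gamma=1/(3C_1)$ and $N=\lceil t^{2\gamma}\rceil$.
\end{proof}

\section{Upper bound for the growth of the dimension}\label{sec:upper}

Let $m_0$ be the number of monomials of degree at most $A$ in $q$ variables. Fix a negative power of two $\alpha$ such that $16m_0\alpha^\gamma\le1$. The next lemma, proved in Appendix~\ref{app:sampling}, compares the norm of a function with its values on the sample.

\begin{lemma}\label{lem:sampling}
There are a fixed power $t_0\ge L^{1/\gamma}$ of $L$ and an event $\mathcal E\subset\{X\in\X^n\}$ with $\Prob(X\in\X^n,\ \mathcal E^c)\le e^{-n/2}$ such that the following holds. Let $t\ge t_0$, and let $u$ be entire with $\sup_{\D_\rho}|u|\le\exp(L^2\rho^A)$ for all $\rho\ge1$. Then $u$ is within $e^{-t}$ of a polynomial of degree at most $t-1$. On $\mathcal E$, if also $t\le n^{1/(2q+2)}$, then
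\begin{equation}\label{eq:sampling}
\|u\|\le e^{\alpha t/10}\max_i|u(X_i)|+e^{-9t}.
\end{equation}
\end{lemma}

In particular, $h(t)\le t^q$ for $t\ge t_0$. The constants $\gamma$, $\alpha$ and the threshold $t_0$ do not depend on $T$.

\begin{proposition}\label{prop:nogrowth}
With probability at least $\Prob(\mathcal E)-n^{-A-1}$, the event $\mathcal E$ holds and there is no stationary $G$ on $K$ for which
\begin{equation}\label{eq:scale}
h(t)\ge L,\qquad h(8t)\le8^{q+2}h(t),\qquad h(\alpha t)\le\alpha^\gamma h(t)
\end{equation}
holds at some integer $t\in[t_0,T/8]$.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:scale} holds, and write $h=h(t)$. Both $t$ and $h$ are at most powers of $\log n$, and $t\ge L^2$.

\medskip\noindent\emph{Step 1: reduction to $O(h)$ parameters.}
Choose $z_1,\dots,z_h\in Z$ to maximize the determinant of the Gram matrix $\Gamma$ of the $e_{z_j}$. Let $\Phi_j$ be a face that witnesses $z_j\in Z$. By maximality and the definition of $h$, each $e_{z_j}$ is at distance at least $e^{-t}$ from the span of the others. Hence $\tr\Gamma^{-1}\le he^{2t}$.

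Next, project the functions $e_\theta$, $\theta\in\supp G$, on a space that realizes $h(8t)$, and apply Carath\'eodory's theorem there. This gives a mixture
\[
r=\sum_{l\le h'}w_le_{\theta_l},\qquad \|r-r_G\|\le2e^{-8t},
\]
with $h'\le2h(8t)+1\le Ch$ atoms from $\supp G$ and positive weights that sum to one. The Gram matrix $\Gamma'$ of the $e_{\theta_l}$ has at most $h(\alpha t)\le\alpha^\gamma h$ eigenvalues above $h'e^{-2\alpha t}$.

Choose points $\theta_l^0\in\R^d$ and $z_j^0\in(\Phi_j)_\C$ from fixed grids, within distance $\varrho/2$ of $\theta_l$ and $z_j$. For a given $h$, there are at most $n^{Ch}$ possibilities for $t$, $h'$, the faces and the grid points. We fix one of them and bound its probability.

\medskip\noindent\emph{Step 2: a system of polynomial inequalities.}
Let $g\in\R^a$, with $a\le Ch$, collect the real coordinates of $w_l$, $\theta_l-\theta_l^0$ and $z_j-z_j^0$. We now treat $g$ as a variable, with $z_j\in(\Phi_j)_\C$, in the region
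\begin{equation}\label{eq:region}
0<w_l<2,\qquad\sum_lw_l>\tfrac12,\qquad|\theta_l-\theta_l^0|<\varrho,\qquad|z_j-z_j^0|<\varrho .
\end{equation}
There $r\ge e^{-CL}$ on $\X$. Define
\[
\Psi_j(g,X)=\E_n\frac{e_{z_j}}r-1,\qquad \Xi_j(g,X)=\E_n\frac{\nabla_{\Phi_j}e_z|_{z=z_j}}r .
\]

Replace each $e_{z_j}$ and $e_{\theta_l}$ by its Taylor polynomial of degree $Ct$ in the parameter and $x$ jointly, centered at the grid point and at $x=0$. Mark the resulting quantities with a tilde. The expansions converge geometrically by \eqref{eq:growth}. So we can arrange that $\Psi$, its first derivatives, $\Xi$, $\Gamma$ and $\Gamma'$ change by at most $e^{-9t}$, for $g$ in \eqref{eq:region} and $X\in\X^n$.

Let $U_X$ consist of those $g$ in \eqref{eq:region} that satisfy
\begin{equation}\label{eq:system}
\begin{gathered}
|\tilde\Psi_j|^2+|\tilde\Xi_j|^2<e^{-12t}\quad(j\le h),\qquad \det\tilde\Gamma>0,\qquad \tr\tilde\Gamma^{-1}<e^{3t},\\
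\tr\big[\tilde\Gamma'(\tilde\Gamma'+e^{-\alpha t}I)^{-1}\big]<2\alpha^\gamma h .
\end{gathered}
\end{equation}
The point constructed in Step 1 lies in $U_X$, because $T\ge8t$. Put
\[
\phi=\big(g/2,\ e^{6t}\operatorname{Re}\tilde\Psi,\ e^{6t}\operatorname{Im}\tilde\Psi\big).
\]
After clearing positive denominators, this is the setting of Proposition~\ref{prop:sard}, with $\mathsf Q_1=\prod_i\tilde r(X_i)$, $b\le Ch$ and $D\le n^2$.

\medskip\noindent\emph{Step 3: instability.}
Assume that $\mathcal E$ holds. Take any $g\in U_X$ and any matrix $J$, and put $\mathsf D=\partial_g\phi\,J+\partial_X\phi$. A dot denotes the derivative in a direction $(\dot g,\dot X)$ with $\dot g=J\dot X$. For $u=\sum_jb_je_{z_j}$, differentiating $\Psi$ gives
\begin{equation}\label{eq:tangent}
\frac1n\sum_i\nabla\Big(\frac ur\Big)(X_i)\cdot\dot X_i
=\E_n\frac{u\,\dot r}{r^2}+\sum_jb_j\big(\dot\Psi_j-\Xi_j\cdot\dot z_j\big).
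\end{equation}
Here $\dot r$ is the derivative of the function $r$ along $\dot g$. By \eqref{eq:system}, $|b|\le e^{2t}\|u\|$. Let $u$ run through $h-1$ orthonormal functions of this form that vanish at $x=0$, and write the left side of \eqref{eq:tangent} as $\mathsf B\dot X$.

We first bound $\mathsf B$ from below. Take $u$ in the span of these functions with $|b|=1$, and put $v=r\nabla u-u\nabla r$. The function $u/r$ vanishes at $0$ and has gradient $v/r^2$, so $\sup_\X|u|\le e^{CL}\sup_\X|v|$. Applying \eqref{eq:sampling} to $u$, and then to the components of $v$, gives
\[
\|u\|\le e^{\alpha t/5+CL}\max_i|\nabla(u/r)(X_i)|+e^{-7t}.
\]
Since $\|u\|\ge e^{-2t}$, we conclude that
\begin{equation}\label{eq:Blower}
s_{h-1}(\mathsf B)\ge e^{-3\alpha t/10}.
\end{equation}

We turn to the right side of \eqref{eq:tangent}. Because $\nabla_\theta P$ is a polynomial in $x$,
\[
\dot r=\sum_l\big(\dot w_l+w_l\nabla_\theta P(\theta_l,x)\cdot\dot\theta_l\big)e_{\theta_l}
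=\sum_{|\beta|\le A}x^\beta\sum_lc_{\beta l}\,e_{\theta_l}.
\]
Here $c_\beta$ is linear in $\dot g$, with $|c_\beta|\le CL^2|\dot g|$. By the last inequality in \eqref{eq:system}, the map $c\mapsto\sum_lc_le_{\theta_l}$ has at most $4\alpha^\gamma h$ singular values above $2e^{-\alpha t/2}$. The first term on the right of \eqref{eq:tangent} is thus a sum of two linear maps of $\dot g$. One has rank at most $4m_0\alpha^\gamma h\le h/4$, and the other has norm at most $e^{CL-\alpha t/2}$.

In the second term, $|\Xi_j|\le2e^{-6t}$. Also, $\dot\Psi$ differs from the derivative of $\tilde\Psi$ by at most $e^{-9t}(|\dot g|+|\dot X|)$. The vector $\mathsf D\dot X$ lists $\dot g/2$ and $e^{6t}$ times that derivative. Altogether,
\[
\mathsf B=(\mathsf M_1+\mathsf M_2)\mathsf D+\mathsf M_3,\qquad
\operatorname{rank}\mathsf M_1\le\frac h4,\quad s_1(\mathsf M_2)\le e^{CL-\alpha t/2},\quad s_1(\mathsf M_3)\le e^{-t}.
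\]
Let $\nu=\lceil h/2\rceil$. Weyl's inequality gives $s_{h-1}(\mathsf B)\le e^{CL-\alpha t/2}s_\nu(\mathsf D)+e^{-t}$. With \eqref{eq:Blower}, this yields $s_\nu(\mathsf D)\ge e^{\alpha t/10}$.

So $X$ is unstable with $\Lambda=e^{\alpha t/10}$. By Proposition~\ref{prop:sard}, this has probability at most $n^{Ch}e^{-\alpha th/20}$. Since $t\ge(\log n)^2$, the sum over all $h$ and all the choices in Step 1 is at most $n^{-A-1}$.
\end{proof}

\section{Volume bound for natural exponential families}\label{sec:volume}

In this section we assume the hypotheses of Theorem~\ref{thm:sharp}. After rescaling, $K=\X=[-1,1]^d$ and $e_\theta(x)=\exp(\kappa\,\theta\cdot x-\psi(\theta))$. On any fixed polydisc, $e_\theta^{\pm1}$ and its derivatives of bounded order are at most $n^C$. Put
\[
t=(\log n)^{2d+3},\qquad\eta=e^{-t}.
\]
Let $\|u\|_\B$ be the root mean square of $u$ on $\B$. Let $\mathcal G$ be the event that $X\in\X^n$ and that the sample points in $\B$ are $n^{-1/(4d)}$-dense in $\B$. A union bound over small cubes gives $\Prob(X\in\X^n,\ \mathcal G^c)\le ne^{-cn^{1/4}}$.

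For a tuple $\vartheta=(\theta_1,\dots,\theta_h)$ of points of $K$ we use the following terms.
\begin{itemize}
\item Its \emph{volume} $\vol(\vartheta)$ is the square root of the Gram determinant of the $e_{\theta_j}$.
\item It is \emph{$\sigma$-independent} if each $e_{\theta_j}$ is at distance at least $\sigma$ from the span of the others.
\item Its \emph{pattern} records which coordinates equal $1$, equal $-1$, or are free.
\item $\mathcal D(\vartheta)$ is the real span of the evaluations at the $\theta_j$ and of the first derivatives there in the free coordinates. $\mathcal D_2(\vartheta)$ is the span of all derivatives of order at most two at the $\theta_j$.
\end{itemize}
For $\mu\in\mathcal D_2(\vartheta)$, let $|\mu|$ be the norm of its coefficient vector. Let $u_\mu(x)$ be the result of applying $\mu$ to $\theta\mapsto e_\theta(x)$. If the $\theta_j$ lie in the support of a stationary $G$, then
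\begin{equation}\label{eq:linear}
\E_n(u_\mu/r_G)=\mu(1)\qquad\text{for all }\mu\in\mathcal D(\vartheta).
\end{equation}

\subsection{Skeletons and conditioning}

\begin{lemma}\label{lem:volume}
If $\tau\ge\log n$ and $\vol(\vartheta)\ge e^{-\tau h}$, then $h\le C\big(\tau/\log(2+\tau/\kappa)\big)^d$.
\end{lemma}

\begin{proof}
Let $m=\lfloor(h/2)^{1/d}\rfloor$. If $m\le C\kappa$, the claim follows from $\kappa\le A\tau$. Otherwise apply \eqref{eq:taylor} with $\rho=m/\kappa$. Each $e_\theta$ is within $n^C(C\kappa/m)^{m-1}$ of the polynomials of degree less than $m$, a space of dimension at most $h/2$. This bounds half of the singular values of the tuple, so
\[
e^{-\tau}\le\vol(\vartheta)^{1/h}\le\sqrt h\,n^C(C\kappa/m)^{(m-1)/2}.
\]
Thus $m\log(m/(C\kappa))\le C\tau$, which implies the claim.
\end{proof}

A \emph{skeleton} of a stationary $G$ is a tuple from $\supp G$, of any length $h$, that maximizes $\vol(\vartheta)/\eta^h$. It exists by Lemma~\ref{lem:volume} and compactness. Comparing it with the tuples obtained by deleting, adding or exchanging one point shows that it is $\eta$-independent, and that
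\begin{equation}\label{eq:skeleton}
\Big\|e_\theta-\sum_jc_j(\theta)e_{\theta_j}\Big\|\le\eta,\qquad|c_j(\theta)|\le1\qquad(\theta\in\supp G).
\end{equation}
Here the $c_j(\theta)$ are the coefficients of the orthogonal projection. Integrate them against $G$. By \eqref{eq:linear}, the resulting coefficients sum to $1+O(n^C\eta)$. After adjusting one of them, we get
\begin{equation}\label{eq:candidate}
\|r_G-r_{\vartheta,c}\|\le n^C\eta,\qquad r_{\vartheta,c}:=\sum_jc_je_{\theta_j},\qquad|c|_\infty\le2,\qquad\sum_jc_j=1 .
\end{equation}

Call $(\vartheta,c)$ a \emph{candidate} if $\vartheta$ is $\eta$-independent, $c$ obeys the last two conditions in \eqref{eq:candidate}, and $r_{\vartheta,c}\ge\frac12\min_{K\times\X}e_\theta(x)$ on $\X$. The pair just constructed is a candidate. By Lemma~\ref{lem:volume}, every $\eta$-independent tuple has $h\le Ct^d$.

\begin{lemma}\label{lem:condition}
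If $\vartheta$ is $\sigma$-independent with $\sigma\ge\eta$, then every $\mu\in\mathcal D_2(\vartheta)$ satisfies
\[
|\mu|\le n^C\sigma^{-6}\|u_\mu\|_\B,\qquad\|u_\mu\|\le n^C\sigma^{-1/(2d+2)}\|u_\mu\|_\B .
\]
\end{lemma}

\begin{proof}
Note that $\sigma\le n^C$. Write $u=u_\mu$ and $S=\sup_{\D_7}|u|$, and fix $j$. The dual basis gives a complex measure $\chi$ on the torus of radius $2$, of total variation at most $1/\sigma$, such that $\int e_{\theta_l}\,d\chi=\mathbf 1\{l=j\}$. Put $\lambda(\theta)=\int e^{\kappa\theta\cdot x}d\chi(x)$. For a polynomial $\pi$ of degree at most two, with coefficient norm $|\pi|$,
\[
\big|\mu(\pi\lambda^3e^{-\psi})\big|=\Big|\int\pi(\kappa^{-1}\nabla)u\;d(\chi*\chi*\chi)\Big|\le C|\pi|\,\sigma^{-3}S .
\]
The function $\lambda^3$ vanishes to third order at each $\theta_l$ with $l\ne j$. For $|\beta|\le2$, let $\pi$ be the second-order Taylor polynomial of $(\theta-\theta_j)^\beta e^\psi\lambda^{-3}$ at $\theta_j$. Then $\mu(\pi\lambda^3e^{-\psi})$ is $\beta!$ times the coefficient of $\partial^\beta$ at $\theta_j$, and $|\pi|\le n^C\sigma^{-2}$. Hence $|\mu|\le n^C\sigma^{-5}S$.

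For any constant $H\ge2$, \eqref{eq:taylor} now gives
\[
\sup_{\D_7}|u-u_m|\le\varepsilon_m:=H^{-m}n^{C_H}\sigma^{-5}S .
\]
Expansion in Legendre polynomials on $\B$ gives $\sup_{\D_7}|u_m|\le C_0^m\|u_m\|_\B$, for a constant $C_0\ge2$. Therefore $S\le C_0^m\|u\|_\B+2C_0^m\varepsilon_m$.

Take $H=C_0^{1+5(2d+2)}$, and let $m$ be the least nonnegative integer with $(H/C_0)^m\ge4n^{C_H}\sigma^{-5}$. Then $S\le2C_0^m\|u\|_\B\le n^C\sigma^{-1/(2d+2)}\|u\|_\B$. Both claims follow.
\end{proof}

\subsection{Anti-concentration estimates}

\begin{lemma}\label{lem:smallball}
Fix a candidate $(\vartheta,c)$, a subspace $\mathcal U\subset\mathcal D_2(\vartheta)$ of dimension $N\ge1$, and $\delta>0$. Put $Y(\mu)=\E_n(u_\mu/r_{\vartheta,c})-\mu(1)$. Then
\begin{equation}\label{eq:crude}
\Prob\big(\mathcal G;\ |Y(\mu)|\le\delta|\mu|\ \text{on }\mathcal U\big)\le n^{Ch}\vol(\vartheta)^{-C}\delta^{N-1}.
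\end{equation}
If $\mathcal U=\mathcal D(\vartheta)$, then also
\begin{equation}\label{eq:fine}
\Prob\big(\mathcal G;\ |Y(\mu)|\le\delta\|u_\mu\|\ \text{on }\mathcal U\big)\le n^{Ch}\vol(\vartheta)^{-1/2}\delta^{N-1}.
\end{equation}
\end{lemma}

\begin{proof}
The case $N=1$ is trivial. Write $r=r_{\vartheta,c}$, and identify $\mu$ with $u_\mu$, as Lemma~\ref{lem:condition} allows. Choose $f_1,\dots,f_{N-1}\in\mathcal U$ that are orthonormal for $\|\cdot\|_\B$ and vanish at the center of $\B$. Let $W(X)=(\E_n(f_l/r))_{l<N}$. We first prove that
\begin{equation}\label{eq:density}
\Prob(\mathcal G;\ W\in E)\le n^{Ch}\operatorname{Leb}(E)\qquad\text{for every Borel set }E .
\end{equation}

Let $u$ lie in the span of the $f_l$, with $\|u\|_\B=1$. By Lemma~\ref{lem:condition} and \eqref{eq:taylor}, both $u$ and $r$ are within $\eta$ of polynomials of degree $Ct$ in $C^2(\B)$. The Markov and Nikolskii inequalities give $\|u\|_{C^2(\B)}\le t^C$. Since $u/r$ has a zero in $\B$, the field $r\nabla u-u\nabla r$ has supremum at least $n^{-C}$ on $\B$. This field is within $n^C\eta$ of a polynomial of degree $Ct$. On $\mathcal G$, Markov's inequality shows that it reaches a third of its supremum at a sample point in $\B$.

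So the Jacobian of $W$ with respect to the sample points in $\B$ has $s_{N-1}\ge n^{-C}$. A square submatrix of largest absolute determinant obeys the same bound, with a larger $C$. Indeed, all other columns are combinations of its columns with coefficients in $[-1,1]$.

There are at most $(nd)^N$ choices of these $N-1$ coordinates. Fix one choice, and fix the values of all other coordinates. The chosen coordinates range over a box in which their observations stay in $\B$, and there the second derivatives of $W$ are at most $n^C$. Cut the box into $n^{CN}$ small cubes. On any cube containing a point where the singular value bound holds, $W$ is injective with Jacobian determinant at least $n^{-CN}$ in absolute value. At most $N\le Ch$ observations are involved, each with density at most $n^A$. This proves \eqref{eq:density}.

Now let $|\cdot|_*$ denote the norm $|\mu|$ or $\|u_\mu\|$. Let $\mathcal J$ be the determinant of the identity map $(\mathcal U,\|\cdot\|_\B)\to(\mathcal U,|\cdot|_*)$. Since $\|\cdot\|_\B\le n^C|\cdot|_*$, its determinant on a hyperplane is at most $n^C\mathcal J$. Either event in the lemma thus places $W$ in a fixed ellipsoid of volume at most $n^C\mathcal J(2\delta)^{N-1}$.

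It remains to bound $\mathcal J$. Repeatedly delete the point whose function is closest to the span of the remaining ones, and label the points in reverse order of deletion. Then $(\theta_1,\dots,\theta_j)$ is $\sigma_j$-independent, where $\eta\le\sigma_j\le n^C$ and $\prod_j\sigma_j=\vol(\vartheta)$. Take a $\|\cdot\|_\B$-orthonormal basis of $\mathcal U$ adapted to the increasing spaces $\mathcal U\cap\mathcal D_2(\theta_1,\dots,\theta_j)$. The dimension increases by at most $C$ at each step, and by at most $d+1$ when $\mathcal U=\mathcal D(\vartheta)$. Hadamard's inequality and Lemma~\ref{lem:condition} give $\mathcal J\le n^{Ch}\vol(\vartheta)^{-C}$ in the first case and $\mathcal J\le n^{Ch}\vol(\vartheta)^{-1/2}$ in the second.
\end{proof}

\subsection{Discretization and the union bound}

\begin{proposition}\label{prop:volume}
There is a constant $C_2$ such that, with probability at least $\Prob(\mathcal G)-n^{-A-1}$, the event $\mathcal G$ holds and every skeleton of every stationary $G$ satisfies $\vol(\vartheta)\ge n^{-C_2h}$.
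\end{proposition}

\begin{proof}
Fix $h\le Ct^d$, a number $v>0$, and a pattern with $p$ free coordinates. Then $\mathcal D(\vartheta)$ has dimension $N=h+p$. Call a tuple with this pattern \emph{admissible} if it is $\eta$-independent, has volume at most $v$, and satisfies
\begin{equation}\label{eq:mass}
|\mu(1)|\le n^C\|u_\mu\|\qquad\text{on }\mathcal D(\vartheta).
\end{equation}
By \eqref{eq:linear}, every skeleton satisfies \eqref{eq:mass}.

\medskip\noindent\emph{Net for the locations.}
Let $\Pi_\vartheta$ be the orthogonal projection on the range of the map $\mathsf J_\vartheta:\mu\mapsto(u_\mu,\mu(1))$, defined on $\mathcal D(\vartheta)$. A grid fine enough to control $\Pi_\vartheta$ would be too large, so we count sign patterns instead. We use the following bound \cite{War,PR}: $m$ real polynomials of degree at most $D$ in $p$ variables realize at most $(50Dm)^p$ sign vectors in $\{-1,0,1\}^m$.

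For admissible $\vartheta$, Lemma~\ref{lem:condition} gives $s_N(\mathsf J_\vartheta)\ge\eta^7$. Split $[-1,1]^p$ into $C^p$ small cubes. On each cube, Taylor expansion in $\theta_j$ and $x$ approximates $\mathsf J_\vartheta$ to within $\eta^9$ by a matrix $\tilde{\mathsf J}$ with $t^C$ nonzero rows and polynomial entries of degree $Ct$. The projection $\tilde{\mathsf J}(\tilde{\mathsf J}^\top\tilde{\mathsf J})^{-1}\tilde{\mathsf J}^\top$ is within $C\eta^2$ of $\Pi_\vartheta$. Its entries lie in $[-1,1]$, and they are ratios of polynomials of degree $t^C$ with positive denominators.

Compare each such entry, and each free coordinate, with every multiple of $\eta/n$ in $[-1,1]$. This divides the admissible tuples into at most $(n^C/\eta)^p$ classes. Fix one representative $\vartheta'$ in each class. Any tuple $\vartheta$ in that class satisfies
\begin{equation}\label{eq:net}
|\vartheta-\vartheta'|_\infty\le\eta,\qquad s_1(\Pi_\vartheta-\Pi_{\vartheta'})\le\eta .
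\end{equation}

\medskip\noindent\emph{Net for the weights.}
For each $\vartheta'$, take a maximal $\eta$-separated subset of $\{|c|_\infty\le2,\ \sum_jc_j=1\}$ in the norm $\|r_{\vartheta',c}\|$. The open balls of radius $\eta/2$ in $\R^h$ around its points are disjoint. Each has Lebesgue measure at least $(\eta/(2h))^h/\vol(\vartheta')$. By $\eta$-independence and \eqref{eq:mass}, they lie in
\[
\Big\{|c|_\infty\le3,\ \ \Big|\sum_jc_j-1\Big|\le n^C\eta\Big\},
\]
a set of measure at most $6^hn^C\eta$. The net therefore has at most $n^{Ch}\eta^{1-h}\vol(\vartheta')$ points.

\medskip\noindent\emph{Union bound.}
Suppose that a stationary $G$ has an admissible skeleton $\vartheta$. By \eqref{eq:candidate} and \eqref{eq:net}, some net point $(\vartheta',c')$ satisfies $\|r_G-r_{\vartheta',c'}\|\le n^C\eta$. In particular, it is a candidate.

Let $\mu'\in\mathcal D(\vartheta')$. By \eqref{eq:net} and \eqref{eq:mass}, the vector $\mathsf J_{\vartheta'}\mu'$ is within $n^C\eta\|u_{\mu'}\|$ of $\mathsf J_\vartheta\mu$ for some $\mu\in\mathcal D(\vartheta)$. So \eqref{eq:linear} implies
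\[
\big|\E_n(u_{\mu'}/r_{\vartheta',c'})-\mu'(1)\big|\le n^C\eta\,\|u_{\mu'}\| .
\]
By \eqref{eq:fine}, the probability that this happens on $\mathcal G$ for some net point is at most
\[
\sum_{\vartheta'}n^{Ch}\,\eta^{1-h}\vol(\vartheta')\cdot\eta^{h+p-1}\vol(\vartheta')^{-1/2}\le n^{Ch}v^{1/2}.
\]
Take $v=n^{-C_2h}$ with $C_2$ large, and sum over the $3^{dh}$ patterns and over $h$.
\end{proof}

\subsection{Excluding clusters}

Call a tuple or candidate \emph{regular} if $\vol(\vartheta)\ge n^{-C_2h}$. By Lemma~\ref{lem:volume}, it then has $h\le Ck_n\le C(\log n)^d$. We still have to exclude atoms that are hidden next to a skeleton point.

\begin{proposition}\label{prop:clusters}
With probability at least $\Prob(\mathcal G)-2n^{-A-1}$, the event $\mathcal G$ and the following statements hold. Every stationary $G$ with a regular skeleton is supported on that skeleton, and there are at most $n^{Ck_n}$ such $G$.
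\end{proposition}

\begin{proof}
Fix $h$ and a pattern, and let $N=h+p$ as before. A candidate is determined by $N-1$ numbers in $[-2,2]$. Cut this cube into cells of side $\delta$. In each cell that contains a regular candidate, fix one as its representative.

Suppose that $G$ is stationary and that $(\vartheta,c)$ is a regular candidate with points in $\supp G$ and $\|r_G-r_{\vartheta,c}\|\le n^C\delta$. Let $(\vartheta',c')$ represent its cell, and put $F'(\theta)=\E_n(e_\theta/r_{\vartheta',c'})-1$. The derivatives of order at most two of $F'$ at $\theta_j'$ are within $n^C\delta$ of those of $F_G$ at $\theta_j$. Hence
\begin{equation}\label{eq:cell}
|\mu(F')|\le n^C\delta\,|\mu|\qquad\text{on }\mathcal D(\vartheta').
\end{equation}
By \eqref{eq:crude}, this has probability at most $n^{Ch}\delta^{N-1}$ on $\mathcal G$. So the expected number of cells that satisfy \eqref{eq:cell} on $\mathcal G$ is at most $n^{Ch}$, for every $\delta\in(0,1)$.

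Now let $\vartheta$ be a regular skeleton, and suppose that $\theta\in\supp G$ is not one of its points. Put $\pi(\zeta)=\prod_j(\zeta_{a_j}-\theta_{j,a_j})$, where the coordinate $a_j$ realizes $|\theta-\theta_j|_\infty$. Apply $\pi(\kappa^{-1}\nabla)$ at $x=0$ to the difference in \eqref{eq:skeleton}. This gives
\[
\prod_j|\theta-\theta_j|_\infty\le n^A2^hh!\,\eta .
\]
Therefore some $\theta_j$ is within $\Delta:=\exp(-(\log n)^{d+2})$ of $\theta$. We take $\delta=\Delta$ and distinguish three cases.
\begin{itemize}
\item Some coordinate is free at $\theta_j$ but not at $\theta$. That coordinate of $\theta_j$ is within $\Delta$ of $\pm1$, so only a fraction $C\Delta$ of the cells can occur.
\item Some coordinate $a$ is free at $\theta$ but not at $\theta_j$. Then $|\partial_aF_G(\theta_j)|\le n^C\Delta$, so \eqref{eq:cell} holds on a space with one more dimension.
\item The two points have the same $f\ge1$ free coordinates. Let $v$ be the unit vector along $\theta-\theta_j$. Then $|\partial_v\partial_aF_G(\theta_j)|\le n^C\Delta$ for each free $a$. After rounding $v$ to a net of $C\Delta^{1-f}$ unit vectors, \eqref{eq:cell} holds on a space with $f$ more dimensions.
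\end{itemize}
In each case, \eqref{eq:crude} and a union bound give probability at most $n^{Ch}\Delta$. The sum over $h\le C(\log n)^d$ and over the patterns is less than $n^{-A-1}$.

Finally, if $G$ is supported on a regular skeleton, we may take $c$ to be its weight vector and let $\delta\to0$ along a sequence. Distinct distributions eventually occupy distinct cells. So their number is at most the lower limit of the number of cells satisfying \eqref{eq:cell}, summed over $h\le Ck_n$ and over the patterns. By Fatou's lemma, this lower limit has expectation at most $n^{Ck_n}$ on $\mathcal G$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $T_1$ be the least power of two above $t_0^{2q/\gamma}$, and put $T=T_1^{q+2}$. Work on the event of Proposition~\ref{prop:nogrowth}, which has the required probability. Suppose that a stationary $G$ has more than $T^{3d}$ support points. Lemmas~\ref{lem:path} and~\ref{lem:rank} give $h(T_1)\ge T_1^{2\gamma}$.

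Among the powers of two $t\ge t_0$, choose one that maximizes
\[
\frac{h(t)}{t^\gamma(1+t/T_1)^{q+1}} .
\]
Since $h(t)\le t^q$, this ratio is at most $T_1^{q+1}/t$, so a maximizer exists. The value at $T_1$ is at least $2^{-q-1}T_1^\gamma\ge1$. It follows that $t\le T_1^{q+1}\le T/8$, and that
\[
t^q\ge h(t)\ge2^{-q-1}t_0^{2q}.
\]
In particular, $h(t)\ge L$ and $\alpha t\ge t_0$. Comparing $t$ with $8t$ and with $\alpha t$ gives the other two inequalities in \eqref{eq:scale}. This contradicts Proposition~\ref{prop:nogrowth}. Hence $|\supp G|\le T^{3d}\le(\log n)^C$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

By Proposition~\ref{prop:volume}, every stationary $G$ has a regular skeleton, which has at most $Ck_n$ points. By Proposition~\ref{prop:clusters}, $G$ is supported on that skeleton, and the number of such $G$ is at most $n^{Ck_n}$. On $\{X\in\X^n\}$, the total failure probability is at most $3n^{-A-1}+ne^{-cn^{1/4}}\le n^{-A}$.\qed

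\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
(a) Take $R=C\sqrt{\log n}$, so that the sample lies in $[-R,R]^d$ with probability at least $1-n^{-2}$. The density $p_{G_\star}$ is bounded, and it is at least $n^{-1/2}$ for $|x|\le\frac12\sqrt{\log n}$. For a fixed cube, Theorem~\ref{thm:sharp} applies with $\kappa\asymp\sqrt{\log n}$. On $\R^d$, Lemma~\ref{lem:kkt}(b) puts all atoms in the convex hull of the sample. We may then apply the theorem with $M=2R$ and $\kappa\asymp\log n$.

(b) Use the natural parameters $\Omega=\Sigma^{-1}$ and $b=\Omega m$, for which
\[
P=b\cdot x-\tfrac12x^\top\Omega x-\tfrac12b^\top\Omega^{-1}b+\tfrac12\log\det\Omega .
\]
With probability at least $1-n^{-2}$, the sample has radius $O(\log n)$. By Lemma~\ref{lem:kkt}(b), all atoms then lie in
\[
K=\big\{|b|\le(\log n)^{A+2},\ \ (\log n)^{-3}I\preceq\Omega\preceq(\log n)^AI\big\}.
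\]
Condition (P1) holds on $K$ with a larger constant in place of $A$. Condition (P2) holds because $\nabla_xP=b-\Omega x$. Apply Theorem~\ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:em}]
(a) Limit points are stationary by Lemma~\ref{lem:kkt}(c). In the location model, \eqref{eq:gain} shows that the bounded-Lipschitz distance between consecutive iterates tends to zero. The set of limit distributions is therefore connected. It is finite by Theorem~\ref{thm:sharp}, so it is a single point.

(b) Let $W$ be a connected component of the superlevel set. It is relatively open and path connected, and $\ell_n$ attains its maximum over $W$. Every such maximizer is a local maximizer, so its distribution $G$ has at most $k_*<k$ atoms. By shifting weight between coincident components, we can make one weight zero. We can then move that component to any $\theta\in\Theta$. These moves leave $G$ unchanged, so they pass only through maximizers over $W$. Hence $F_G(\theta)\le0$ for all $\theta$, and $G$ is an NPMLE.

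It remains to connect any two representations of NPMLEs. Averages of NPMLEs are NPMLEs, so all of them are supported in one set of at most $k_*$ points. Use the moves above to assign one label to each of these points. At least one label of weight zero is left over. It can take over the position and weight of any other label, so every assignment of labels can be reached. Linear interpolation of the weights then completes the path.

For unconstrained Gaussian means, first move each mean along the segment to its projection on $[-2R,2R]^d$. This decreases no $p_\theta(X_i)$, and reduces the claim to that cube.
\end{proof}

\appendix
\section{Proof of auxiliary results}\label{app:aux}

\subsection{Proof of Proposition~\ref{prop:sard}}\label{app:sard}

Let $\mathsf Q=\prod_i\mathsf Q_i$. By the theorems of Sard and Fubini, some $\xi\in\R^a$ is a regular value of $\nabla_g\log\mathsf Q(\cdot,X):U_X\to\R^a$ for almost every $X$. Let $\mathcal M$ be the set of pairs $(g,X)$ with $g\in U_X$ at which $\nabla_g\log\mathsf Q=\xi$ and $\nabla_g^2\log\mathsf Q$ is invertible. By the implicit function theorem, $\mathcal M$ is locally a graph $g=g(X)$. Let $\mathsf D$ be the derivative of $X\mapsto\phi(g(X),X)$.

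If $U_X$ is nonempty and bounded, then $\log\mathsf Q-\xi\cdot g$ attains its maximum in $U_X$. So almost every unstable $X$ lies below a point of $\mathcal M$. At that point,
\[
\Lambda^\nu\le s_\nu(\mathsf D)^\nu\le\sum_{I,I'}|\det\mathsf D_{I,I'}|,
\]
where the sum runs over at most $(bnq)^\nu$ minors of order $\nu$.

Fix $I$, $I'$ and the coordinates of $X$ outside $I'$. The area formula gives
\[
\int\sum_{g:\,(g,X)\in\mathcal M,\ |\phi|_\infty\le1}|\det\mathsf D_{I,I'}|\;dX_{I'}\le\int_{[-1,1]^\nu}\mathcal N(y)\,dy .
\]
Here $\mathcal N(y)$ counts the points of this slice of $\mathcal M$ at which $\phi_I=y$ and $\det\mathsf D_{I,I'}\ne0$. Each of them is a nondegenerate solution of the $a+\nu$ polynomial equations
\[
\nabla_g\mathsf Q=\xi\,\mathsf Q,\qquad \mathsf R_I=y\,\mathsf Q_1
\]
in the unknowns $(g,X_{I'})$. By B\'ezout's theorem, $\mathcal N(y)\le D^{a+\nu}$.

The set $I'$ involves at most $\nu$ observations. Bounding their densities by $L$, and integrating their other coordinates over $[-1,1]$, costs a factor of at most $(2^qL)^\nu$. Sum over the minors and apply Markov's inequality.\qed

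\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that a real polynomial $\pi$ of degree at most $m$ satisfies
\[
\sup_\X|\pi|\le\big(4q\,2^q/\operatorname{Leb}(E)\big)^m\sup_E|\pi|
\]
for every measurable $E\subset\X$ of positive measure. Also $\|\pi\|\le C^m\sup_\X|\pi|$. So if $m\ge1$ and $\|\pi\|=1$, the set $\{x\in\X:|\pi(x)|<L^{-Cm}\}$ has measure at most $1/(2L)$. It contains the whole sample with probability at most $2^{-n}$.

A net of mesh $cL^{-Cm}$ in the unit sphere of these polynomials has at most $\exp(Cm^{q+1}\log L)$ points. Take a union bound over the net and over $m$, and treat real and imaginary parts separately. We obtain an event $\mathcal E$ as in the statement, on which
\[
\|\pi\|\le L^{C_3m}\max_i|\pi(X_i)|
\]
for all $1\le m\le n^{1/(2q+2)}$ and all complex polynomials of degree at most $m$.

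Now take $m=\lfloor\alpha t/(10C_3\log L)\rfloor$ and $\rho=L^{300C_3/\alpha}$. If $t_0$ is a large enough power of $L$, then \eqref{eq:taylor} gives
\[
\sup_{\D_2}|u-u_m|\le\exp(L^2\rho^A)(2/\rho)^m\le e^{-11t}.
\]
This proves the first claim. The inequality for polynomials, applied to $u_m$, gives \eqref{eq:sampling}.\qed

\subsection{Optimality of the order in the unconstrained case}\label{app:lower}

We use the trigonometric moment argument of \cite{MWY}. Let $G_\star=N(0,I_d)$, and suppose that $G$ has fewer than $m^d$ atoms. There is a unit vector $(c_a)_{a\in\{1,\dots,m\}^d}$ such that
\[
f(\theta)=\Big|\sum_ac_ae^{ia\cdot\theta/\sqrt m}\Big|^2
\]
vanishes on $\supp G$. Integration over one period gives $\int f\,dG_\star\ge e^{-Cm}$.

Multiply the coefficient of each frequency $\omega$ in $f$ by $e^{|\omega|^2/2}$. This gives a function $\tilde f$ with $|\tilde f|\le e^{Cm}$ and $\int\tilde fp_\theta=f(\theta)$. Hence $\int|p_G-p_{G_\star}|\ge e^{-Cm}$. The NPMLE has Hellinger error $n^{-1/2}(\log n)^{O(1)}$ with probability tending to one \cite{SG}. On that event it has at least $c(\log n)^d$ atoms.

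\end{document}
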